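\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\argmin}{\operatorname*{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for Inexact Proximal Point Algorithms in Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the theorem of Zhang, Han, Chow, Osher and Schaeffer that an adaptive inexact proximal point (IPP) method converges to the global minimum of a continuous nonconvex function. We give a short proof that examines a single step of the method. We select the worst cluster point of the iterates and look at the step that leads to it. In the limit this step is exact, and one inequality shows that it neither moves the point nor increases the proximal parameter. This can only happen at a global minimizer. The argument needs errors that tend to zero, rather than square-summable ones, and it allows a wider range of damping parameters. We also correct the condition on the largest proximal parameter, show that the corrected constant is sharp, and give a threshold that can be fixed before the method is run.
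\end{abstract}

\section{Introduction}
Global minimization of a nonconvex function $f:\R^d\to\R$ requires a way to leave local minimizers. One is provided by the set-valued \emph{proximal operator}
\begin{equation}\label{eq:prox}
\prox_{tf}(x):=\argmin_{z\in\R^d}\Phi(z,x,t),\quad\text{where}\quad
\Phi(z,x,t):=f(z)+\frac{1}{2t}\norm{z-x}^2 ,
\end{equation}
which searches farther from $x$ as the parameter $t>0$ grows. In general this operator can only be estimated, for instance by sampling. Zhang, Han, Chow, Osher and Schaeffer \cite{ZHCOS} therefore introduced a damped \emph{inexact proximal point} (IPP) method, in which $t$ is adapted within an interval $[\tau,T]$. Their main result \cite[Theorem~1]{ZHCOS} states that, under mild assumptions on $f$, the objective values converge to the global minimum if the errors are square-summable and $T$ is sufficiently large.

The proof in \cite{ZHCOS} follows the entire trajectory and has four stages. A telescoping estimate first shows that the squared proximal residuals are summable, so that the steps vanish and the parameter eventually equals $T$. The iterates are then shown to be bounded. Next, the Moreau envelope is used to identify one cluster point as a global minimizer. Finally, an estimate on tails of series extends the convergence from a subsequence to the whole sequence.

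In this work, we replace the analysis of the trajectory by an extremal choice. We take a cluster point at which $\Phi$ is largest, breaking ties in favor of the smallest $t$. It is reached from another cluster point by an \emph{exact} step, because the errors disappear in the limit. An exact step that moves the point lowers $\Phi$, and one that does not move it raises $t$ unless $t=T$. The chosen point is therefore a fixed point of $\prox_{Tf}$, and for large $T$ it is a global minimizer. Since the worst cluster point is optimal, all of them are.

\subsection{Prior work}
Proximal point methods with summable errors go back to Rockafellar \cite{Roc}. The rule for adapting $t$ is due to Heaton, Wu Fung and Osher \cite{HFO}, who proved convergence to the global minimum for exact proximal steps and a large initial parameter. Our lower bound on the damping parameter is the one they use in the exact case. We keep two elementary ideas from \cite{HFO,ZHCOS}: the previous proximal point serves as a competitor in the next proximal problem, and a fixed point of $\prox_{Tf}$ is a critical point with a nearly optimal value.

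Among later works, \cite{LMV} combines proximal steps with basin hopping and obtains global guarantees for a different algorithm, which rejects steps that increase $f$. Sampling-based proximal iterations at a fixed temperature are analyzed in \cite{NLMV}, and \cite{LMT} finds approximate solutions of monotone inclusions under nonsummable errors. We are not aware of a proof of \cite[Theorem~1]{ZHCOS} other than the original one.

Studying a Lyapunov function on the set of cluster points is the classical method of LaSalle \cite{LaS} and Zangwill \cite{Zan}; see \cite[Appendix~C]{CMB} for a version with set-valued maps. It has been extended to perturbed dynamics, where the limit set remains invariant under the unperturbed system \cite{BHS}, and to gradient methods with errors \cite{SZ}. Stepping backward from the largest values also appears in the analysis of nonmonotone line searches \cite{GLL}. Our proof belongs to this tradition, but it uses none of these results. What is specific to IPP is that ordering the cluster points by $\Phi$ and then by $t$ makes one backward step sufficient.

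\subsection{Contributions and organization}
This work makes two contributions.
\begin{enumerate}
\item A short, self-contained proof of the convergence theorem for IPP is given, under weaker conditions on the errors and on the damping parameters. The stochastic version follows by applying it to each sample path.
\item The requirement that $T$ be sufficiently large is made precise. The inequality printed in \cite{ZHCOS} needs a correction. We give its sharp form, together with thresholds that do not refer to the iterates.
\end{enumerate}
Section~\ref{sec:IPP} contains the method and the complete convergence proof. Section~\ref{sec:T} adds two complementary results on the choice of $T$, and Section~\ref{sec:concl} discusses limitations.

\section{Convergence of inexact proximal point methods}\label{sec:IPP}
In this section, we prove that IPP converges to the global minimum. Algorithm~\ref{alg:IPP} restates the method in the notation of \cite{ZHCOS}.

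\begin{algorithm}[H]
\caption{The IPP method of \cite{ZHCOS}}\label{alg:IPP}
\textbf{Input:} $x^0\in\R^d$, $0<\eta_-<1<\eta_+$, $0<\theta_1\le\theta_2<1$, $\bar\epsilon>0$, $0<\tau\le t_0\le T$, and damping parameters $\alpha_k\in[\alpha_{\min},1]$ with $\alpha_{\min}>0$.

\smallskip
\textbf{For} $k=0,1,2,\dots$, compute an estimate $y^k$ of some $\hat x^k\in\prox_{t_kf}(x^k)$ and set
\begin{align}
x^{k+1}&=\alpha_ky^k+(1-\alpha_k)x^k,\qquad q_k=\|x^{k+1}-x^k\|/t_k,\label{eq:x}\\
t_{k+1}&=\begin{cases}
\min\{\eta_+t_k,T\}&\text{if }k\ge1\text{ and }q_k\le\theta_1q_{k-1}+\bar\epsilon,\\
\max\{\eta_-t_k,\tau\}&\text{if }k\ge1\text{ and }q_k>\theta_2q_{k-1}+\bar\epsilon,\\
t_k&\text{otherwise.}
\end{cases}\label{eq:t}
\end{align}
\end{algorithm}

We write $e_k:=\|y^k-\hat x^k\|$ for the error. In every case of \eqref{eq:t}, we have $t_{k+1}\in[\tau,T]$ and $t_{k+1}\ge\eta_-t_k$. The following definition and assumptions are those of \cite{ZHCOS}.

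\begin{definition}
A vector $v$ belongs to the \emph{subdifferential} $\partial f(x)$ if
$f(z)\ge f(x)+\langle v,z-x\rangle+o(\norm{z-x})$ as $z\to x$.
\end{definition}

\begin{assumption}\label{a1}
$f$ is continuous on $\R^d$ and attains its minimum $f_{\min}$ at a point $x^*$.
\end{assumption}
\begin{assumption}\label{a2}
For some $p>0$, $f(x)/\norm{x}^p\to\infty$ as $\norm{x}\to\infty$.
\end{assumption}
\begin{assumption}\label{a3}
For some $\mu>0$, every $x$ with $0\in\partial f(x)$ and $f(x)<f_{\min}+\mu$ is a global minimizer.
\end{assumption}

The minimizer $x^*$ need not be unique. Under Assumption~\ref{a1}, $\Phi(\cdot,x,t)$ is continuous and coercive, so $\prox_{tf}(x)$ is nonempty.

In \cite{ZHCOS}, the hypotheses are Assumptions~\ref{a1}--\ref{a3}, $\alpha_{\min}>1-\eta_-$, $\sum_ke_k^2<\infty$, and that $T$ is sufficiently large. The last is specified as $T>M/\mu$, where $M$ bounds all $\|x^k\|^2$ and $\|\hat x^k\|^2$. These norms should be measured from $x^*$, since with an arbitrary origin the statement fails (Example~\ref{ex}). With this correction, the hypotheses of \cite{ZHCOS} imply those of the next theorem.

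\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let $\alpha_{\min}>1-\sqrt{\eta_-}$. If a run of Algorithm~\ref{alg:IPP} satisfies $e_k\to0$ and
\begin{equation}\label{eq:T}
\limsup_{k\to\infty}\|x^k-x^*\|^2<2\mu T,
\end{equation}
then $f(x^k)\to f_{\min}$.
\end{theorem}

\begin{proof}
Comparing $\hat x^k$ with $x^*$ in \eqref{eq:prox} gives $\|\hat x^k-x^k\|\le\|x^*-x^k\|$. By \eqref{eq:T}, the sequence $s_k:=(\hat x^k,x^k,t_k)$ is therefore bounded, and its cluster points form a nonempty compact set $\Omega$. Since $\Phi$ is continuous for $t\ge\tau$, the definition of $\hat x^k$ gives
\begin{equation}\label{eq:closed}
\Phi(\hat x,x,t)\le\Phi(z,x,t)\qquad\text{for all }(\hat x,x,t)\in\Omega\text{ and }z\in\R^d.
\end{equation}

Among the maximizers of $\Phi$ on $\Omega$, choose $(\hat x',x',t')$ with the smallest $t'$. Take a subsequence of indices $k$ along which $s_{k+1}\to(\hat x',x',t')$, and refine it so that $s_k\to(\hat x,x,t)\in\Omega$ and $\alpha_k\to\alpha$. Since $e_k\to0$, the updates give $x'=\alpha\hat x+(1-\alpha)x$ and $t'\ge\eta_-t$. By maximality and \eqref{eq:closed},
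\begin{equation}\label{eq:key}
f(\hat x)+\frac{\norm{\hat x-x}^2}{2t}
\;\le\;\Phi(\hat x',x',t')
\;\le\;\Phi(\hat x,x',t')
\;\le\; f(\hat x)+\frac{(1-\alpha)^2}{\eta_-}\cdot\frac{\norm{\hat x-x}^2}{2t}.
\end{equation}
As $(1-\alpha)^2<\eta_-$, this forces $\hat x=x=x'$ and equality throughout. Thus $\max_\Omega\Phi=f(x)$, and $(x,x,t)$ is also a maximizer, so $t'\le t$. Along the subsequence $q_k\to\norm{x'-x}/t=0$, so the first case of \eqref{eq:t} eventually applies and $t'=\min\{\eta_+t,T\}$. Together with $t'\le t\le T$, this gives $t=T$.

Now \eqref{eq:closed} reads $f(x)\le f(z)+\norm{z-x}^2/(2T)$ for all $z$. Letting $z\to x$ shows that $0\in\partial f(x)$, and taking $z=x^*$ shows that $f(x)<f_{\min}+\mu$ by \eqref{eq:T}. Assumption~\ref{a3} yields $\max_\Omega\Phi=f(x)=f_{\min}$. By the form of $\Phi$, the first two components of every point of $\Omega$ then coincide and minimize $f$. Since $\{s_k\}$ is bounded and $f$ is continuous, $f(x^k)\to f_{\min}$.
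\end{proof}

The proof sums no series and estimates no error term. It does not need to establish that $t_k=T$ for all large $k$, and it has no separate passage from one subsequence to the whole sequence.

Like the condition $T>M/\mu$, condition \eqref{eq:T} refers to iterates that themselves depend on $T$. The following corollary removes this dependence, and so gives \cite[Theorem~1]{ZHCOS} with ``sufficiently large'' meaning above an explicit constant.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, $\alpha_{\min}>1-\eta_-$, and $\sum_ke_k^2\le E<\infty$. Set
\[
R:=\sqrt E+\max\left\{\norm{z-x^*}: f(z)\le f(x^0)+\frac{E}{2\tau}\right\}.
\]
Then $\|x^k-x^*\|\le R$ for all $k$, and $f(x^k)\to f_{\min}$ whenever $T>R^2/(2\mu)$.
\end{corollary}

\begin{proof}
The radius $R$ is finite by Assumption~\ref{a2}. Let $u_k:=\Phi(\hat x^k,x^k,t_k)$, so that $u_0\le f(x^0)$. As in \cite{ZHCOS}, we combine $u_{k+1}\le\Phi(\hat x^k,x^{k+1},t_{k+1})$ with the convexity of $\norm{\cdot}^2$. Since $(1-\alpha_k)/t_{k+1}\le1/t_k$, this gives
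\begin{equation}\label{eq:u}
u_{k+1}\le f(\hat x^k)+\frac{(1-\alpha_k)\|\hat x^k-x^k\|^2+e_k^2}{2t_{k+1}}\le u_k+\frac{e_k^2}{2\tau}.
\end{equation}
Hence $f(\hat x^k)\le u_k\le f(x^0)+E/(2\tau)$. The closed ball of radius $R$ about $x^*$ thus contains $x^0$ and every $y^k$, and by \eqref{eq:x} it contains every $x^k$. Theorem~\ref{thm:main} now applies.
\end{proof}

The stochastic result \cite[Theorem~2]{ZHCOS} follows as well, with the same correction to the condition on $T$ and with tolerances that need not be summable.

\begin{theorem}\label{thm:stoch}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let $\alpha_{\min}>1-\sqrt{\eta_-}$. Suppose the estimates $y^k$ are random and $\sum_k\mathbb P(e_k^2>\epsilon_k)<\infty$ for some constants $\epsilon_k\to0$. If \eqref{eq:T} holds almost surely, then $f(x^k)\to f_{\min}$ almost surely.
\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, $e_k\to0$ almost surely. Hence Theorem~\ref{thm:main} applies to almost every sample path.
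\end{proof}

\section{Choice of the largest proximal parameter}\label{sec:T}
In this section, we examine condition \eqref{eq:T} more closely. The proofs in Section~\ref{sec:IPP} do not depend on these results. We first show that the condition is sharp, and that the correction made above is needed.

\begin{example}\label{ex}
Let $d=1$ and $f(z)=\min\{|z+1|,\,1+|z-1|\}$. The only points with $0\in\partial f$ are $x^*=-1$ and $1$, with values $0$ and $1$. Thus Assumptions~\ref{a1}--\ref{a3} hold with $p=1/2$ and $\mu=1$. Take $T=2$. For $t\le2$ and all $z$,
\[
|z+1|+\frac{(z-1)^2}{2t}\ge z+1+\frac{(z-1)^2}{4}=1+\frac{(z+1)^2}{4}\ge f(1),
\]
and the other branch of $f$ is also at least $f(1)$. Hence $1\in\prox_{tf}(1)$, and $x^k=\hat x^k=y^k=1$ is an error-free run with $f(x^k)=1>f_{\min}$. Here $|x^k-x^*|^2=4=2\mu T$, so equality cannot be allowed in \eqref{eq:T}. With norms measured from the origin, the run also satisfies $T>M/\mu$ for $M=1$, which is condition (12) of \cite{ZHCOS} as printed.
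\end{example}

In Corollary~\ref{cor:main}, square-summability serves only to bound the iterates. Even there it can be dropped, at the cost of a less explicit radius.

\begin{proposition}\label{prop:vanish}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\alpha_{\min}>1-\eta_-$, and fix nonnegative tolerances $\epsilon_k\to0$. There is a finite $R$, independent of $T$, such that if $T>R^2/(2\mu)$, then every run from $x^0$ with $e_k\le\epsilon_k$ for all $k$ satisfies $\sup_k\|x^k-x^*\|\le R$ and $f(x^k)\to f_{\min}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:vanish}.
\end{proof}

\section{Conclusions}\label{sec:concl}
In this work, we derive the convergence of IPP to the global minimum from the single inequality \eqref{eq:key}, applied at an extremal cluster point. The argument shows that vanishing errors suffice, and it yields a sharp condition on the largest proximal parameter.

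Like the original proof, ours relies on compactness and gives no rate of convergence. The thresholds for $T$ involve $\mu$ and a sublevel set of $f$, which are rarely known in practice. We have not revisited the tensor train and Monte Carlo estimates of \cite{ZHCOS}. How much sampling effort the weaker error condition saves for those estimates is a natural question for future work.

\appendix
\section{Additional proofs}
\subsection{Proof of Proposition~\ref{prop:vanish}}\label{app:vanish}
Set $\rho:=(1-\alpha_{\min})/\eta_-<1$, $r:=\bar\epsilon\tau/2$ and $c:=(1-\rho)\eta_-r^2/\eta_+$. Choose $N\ge1$ such that $\epsilon_k\le r$ and $c+\epsilon_k^2\le\eta_+c$ for all $k\ge N$. With $u_k$ as in \eqref{eq:u}, write $w_k:=u_k+c/(2t_k)$ and $d_k:=\|\hat x^k-x^k\|$.

First, we show that for each $k\ge N$, either $w_{k+1}\le w_k$ or $t_{k+1}=T$. The first inequality in \eqref{eq:u} gives
\[
w_{k+1}-w_k\le\frac{\eta_+c}{2t_{k+1}}-\frac{c+(1-\rho)d_k^2}{2t_k}.
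\]
If $d_k\ge r$, the right-hand side is nonpositive by $t_{k+1}\ge\eta_-t_k$ and the choice of $c$. If $d_k<r$, then $q_k\le(d_k+e_k)/\tau\le\bar\epsilon$. In that case either $t_{k+1}=T$, or $t_{k+1}=\eta_+t_k$ and the right-hand side is again nonpositive.

Next, define
\[
\Lambda:=f(x^0)+\mu+\frac{1}{2\tau}\Bigl(c+\sum_{j<N}\epsilon_j^2\Bigr),\qquad
R:=\sup_j\epsilon_j+\max\{\norm{z-x^*}:f(z)\le\Lambda\},
\]
and let $T>R^2/(2\mu)$. We show by induction that $w_k\le\Lambda$ and $\|x^k-x^*\|\le R$. The first bound holds for all $k\le N$ by \eqref{eq:u}, and the second holds for $k=0$. Suppose both hold at $k$. Then $f(\hat x^k)\le\Lambda$, so $\|y^k-x^*\|\le R$, and \eqref{eq:x} gives $\|x^{k+1}-x^*\|\le R$. It remains to bound $w_{k+1}$ when $k\ge N$ and $t_{k+1}=T$. Comparing $\hat x^{k+1}$ with $x^*$ in \eqref{eq:prox} then yields
\[
w_{k+1}\le f_{\min}+\frac{R^2}{2T}+\frac{c}{2\tau}\le\Lambda .
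\]
This completes the induction. Hence \eqref{eq:T} holds, and Theorem~\ref{thm:main} gives $f(x^k)\to f_{\min}$. \qed

\end{document}
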